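\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Theory and Algorithms for Partial Order Pruning\\ with Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stratified planning prunes a search tree by looking at the last action of the current path. Move pruning looks at the last few actions, and sleep sets depend on the whole path. We ask how much of the path has to be remembered. We consider rules that see only the action sequence and are justified only by swapping adjacent commuting actions. We measure a rule by the worst-case asymptotic branching factor of the pruned tree.

Suppose that commutativity is symmetric and that there are $n$ actions. We show that, for every fixed $\varepsilon>0$, the last $O(\log n\log\log n)$ actions suffice to come within a factor $1+\varepsilon$ of the best rule with unlimited memory. Rules that forbid one order of each commuting pair, as commutativity pruning and move pruning do, can need the last $\Omega(n/\log^2 n)$ actions to come within any constant factor. If the dependence graph has bounded degree and bandwidth $B$, the best rule that sees only the last action has branching factor $\Theta(B/\log B)$.

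One-way left commutativity behaves differently. There are relations of bounded degree for which coming within a factor $1.008$ of the optimum takes $\Omega(n)$ bits of memory, however they are used.
\end{abstract}

\section{Introduction}

Tree search methods, such as depth-first search and IDA$^*$, are attractive in planning because they store very little. Their weakness is that they enumerate paths, and a path can have many reorderings that reach the same state. Partial order based reduction (POR) removes some of these reorderings.

Xu, Chen, Lu and Huang~\cite{XCLH} built a theory of POR for planning on the notion of left commutativity. One algorithm that they analyze, stratified planning (SP), is not a stubborn set method. It decides whether to expand an action by comparing it with the previous one. They show that SP keeps every reachable state, so its benefit lies in the paths that it avoids. Later work ranked such methods by dominance: SP is dominated by commutativity pruning, which is dominated by sleep sets~\cite{WH}. Sleep sets remove all redundancy caused by symmetric commutativity, but their decisions can depend on actions arbitrarily far back. Dominance does not tell us how much is lost by forgetting those actions. This leaves three questions.

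1) How much pruning is possible from the last action alone, as in SP?

2) How many recent actions must a rule see to be almost as good as a rule that sees the whole path?

3) Left commutativity need not be symmetric. Does this change the amount of memory that is needed?

We study these questions for rules that ignore the state and are justified by commutativity alone. A rule is measured by its asymptotic branching factor, in the worst case over tasks with the given commutativity relation.

The main contribution is a new rule for symmetric commutativity. With $n$ actions and fixed $\varepsilon>0$, it inspects the last $O(\log n\log\log n)$ actions and is optimal up to a factor $1+\varepsilon$ (Theorem~\ref{thm:main}). This improves exponentially on every rule that forbids one of $(a,b)$ and $(b,a)$ for each commuting pair (Theorem~\ref{thm:oriented} and Corollary~\ref{cor:sep}). Thus a short window can prune well, but on some tasks it must tolerate the shortest redundancies to do so.

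For the first question, we determine the answer up to a constant factor when the relation is symmetric and the dependence graph has bounded degree (Theorem~\ref{thm:last}). For the third, we show that one-way commutativity can force a linear number of bits (Theorem~\ref{thm:oneway}).

Section~\ref{sec:background} gives definitions, and Section~\ref{sec:theory} develops the general theory. Section~\ref{sec:previous} analyzes previous rules, and Section~\ref{sec:new} presents the new one. Section~\ref{sec:oneway} treats one-way commutativity. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related and future work.

\section{Background}
\label{sec:background}

A SAS+ task has finite-domain variables, an initial state, a goal, and a set $O$ of $n\ge2$ actions. The precondition and the effect of an action are partial assignments. We write action sequences as words over $O$. A \emph{factor} is a contiguous subword, and a $K$-factor is one of length $K$. We fix a total order on $O$, and ``least'' refers to the resulting lexicographic order. We write $\log$ for $\log_2$.

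\begin{defn}[Left Commutativity~\cite{XCLH}]
For distinct actions, we write $b\Rightarrow a$ if, in every state where $ab$ is a valid path, $ba$ is also valid and reaches the same state. A \textbf{swap} replaces a factor $ab$ by $ba$, where $b\Rightarrow a$. The swap is \textbf{one-way} if $a\Rightarrow b$ fails.
\end{defn}

\begin{defn}
Actions $a,b$ are \textbf{independent} if $a\Rightarrow b$ and $b\Rightarrow a$. Otherwise, and in particular if $a=b$, they are \textbf{dependent}. The \textbf{dependence graph} $G$ joins distinct dependent actions. For $A\subseteq O$, the set $N[A]$ consists of the actions dependent on some member of $A$.
\end{defn}

We write $\Delta$ for the maximum degree of $G$ and $B$ for its \emph{bandwidth}. This is the least number such that $O$ can be numbered $1,\dots,n$ with the ends of each edge at most $B$ apart.

A \emph{trace} is a class of words under swaps of independent actions. We use the following standard facts~\cite{Book}.
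\begin{itemize}
\item Traces form a cancellative monoid under concatenation.
\item The positions of a word are its \emph{events}, labeled by actions. Ordering dependent events as in the word and taking the transitive closure gives a partial order. Its linear extensions are exactly the words of the trace. A factor carries the induced order.
\item Every upward closed set of events gives a factorization $t=t't''$ in which $t''$ consists of those events.
\item Write $x\lessdot y$, and call this pair a \emph{cover}, if $x<y$ with no event in between. This holds exactly when $x,y$ are dependent and $y$ immediately follows $x$ in some word of the trace.
\end{itemize}
The \emph{up-set} of an event consists of it and all events above it. A \emph{pyramid} is a trace with exactly one minimal event, its \emph{root}.

\section{A Theory of Pruning with Bounded Memory}
\label{sec:theory}

We first define pruning rules and identify the best possible branching factor. We then prove the structural facts on which the new rule rests.

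\subsection{Pruning rules}

\begin{defn}[Pruning Rule]
A \textbf{rule} is a prefix-closed set $P\subseteq O^*$, the words that are not pruned. It is \textbf{safe} if every word can be turned into a member of $P$ by swaps. Its \textbf{branching factor} is
\[\beta(P)=\limsup_{L\to\infty}|P\cap O^L|^{1/L}.\]
\end{defn}

A safe rule keeps, for every valid path, a valid permutation with the same final state. It therefore preserves completeness and optimality of tree search.

\begin{defn}[Memory]
For $k\ge1$, a \textbf{$k$-window rule} is the set of words that avoid a given set of forbidden factors of length at most $k+1$. A rule \textbf{uses $\sigma$ bits} if it is accepted by a possibly nondeterministic automaton with at most $2^\sigma$ states.
\end{defn}

A $k$-window rule decides on the next action from the last $k$ actions, so it uses $k\log(n+1)$ bits. SP is a $1$-window rule.

The number $|P\cap O^L|$ bounds the number of nodes at depth $L$ of the pruned tree. The next lemma shows that this bound is attained.

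\begin{lemma}\label{lem:realize}
Every irreflexive relation on $O$ is the left commutativity relation of a SAS+ task in which every word is a valid path from the initial state.
\end{lemma}

\begin{proof}
Give each edge $\{a,b\}$ of $G$ a binary variable, initially $1$, which no other action mentions. If neither $a\Rightarrow b$ nor $b\Rightarrow a$ is wanted, let $a$ set it to $0$ and $b$ set it to $1$. If only $b\Rightarrow a$ is wanted, let $a$ require the value $1$ and $b$ set it to $1$.

No variable in a precondition is ever set to $0$, so all words are valid. In the first case, $ab$ and $ba$ give different states. In the second, $ab$ can always be replaced by $ba$, but only $ba$ is valid when this variable alone is $0$. Nonadjacent actions share no variable and are independent.
\end{proof}

\subsection{The optimal branching factor}

\begin{defn}
A trace is \textbf{irreducible} if none of its words admits a one-way swap. If $\tau(L)$ is the number of irreducible traces of length $L$, we put $\lambda=\limsup_L\tau(L)^{1/L}$.
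\end{defn}

Clearly $1\le\lambda\le n$, and factors of irreducible traces are irreducible. If $\Rightarrow$ is symmetric, every trace is irreducible.

\begin{lemma}\label{lem:opt}
A rule is safe if and only if it contains a word of every irreducible trace. The minimum branching factor of a safe rule is $\lambda$.
\end{lemma}

\begin{proof}
Swaps cannot leave an irreducible trace, so the condition is necessary. For a word $w$, count the pairs $i<j$ for which $w_j\Rightarrow w_i$ holds and $w_i\Rightarrow w_j$ fails. A one-way swap lowers this count, and other swaps preserve it. Hence every word can be swapped into an irreducible trace, and the condition is sufficient. Finally, the least words of the irreducible traces form a prefix-closed set with branching factor $\lambda$.
\end{proof}

\begin{lemma}\label{lem:pyr}
Every trace is a product of at most $n$ pyramids whose roots are its minimal events. There is such a factorization with increasing root labels, and there is one with nondecreasing lengths.
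\end{lemma}

\begin{proof}
Minimal events have distinct labels. Choose one, split off its up-set as the last factor, and repeat on the rest. For the first factorization, always choose the largest label. For the second, always choose a largest up-set. The remaining up-sets can only shrink.
\end{proof}

\subsection{Anchored traces}

In this subsection and in Sections~\ref{sec:previous} and~\ref{sec:new}, the relation $\Rightarrow$ is symmetric.

\begin{defn}
A trace, or any of its words, is \textbf{anchored at} $A\subseteq O$ if all its minimal events have labels in $N[A]$. It is \textbf{$s$-anchored} if this holds for some $A$ with $|A|\le s$.
\end{defn}

Short traces can be far more numerous than $\lambda^\ell$, because their events can be scattered over $G$. Anchoring prevents this.

\begin{lemma}\label{lem:count}
Among the traces of length $\ell$,
\begin{itemize}
\item[(a)] at most $\lambda^\ell$ are pyramids with a given root label;
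\item[(b)] at most $n^2\lambda^\ell$ are $1$-anchored;
\item[(c)] at most $(n^2(\ell+1))^s\lambda^\ell$ are $s$-anchored.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that there are $p$ pyramids of length $\ell$ with root label $a$. In a product $T_1\cdots T_j$ of them, each suffix $T_i\cdots T_j$ is the up-set of an event labeled $a$. These events form a chain, so such an up-set is determined by its size. The product therefore determines its factors. Hence $p^j\le\tau(j\ell)$ for all $j$, and $p\le\lambda^\ell$.

(b) If $t$ is anchored at $\{a\}$, then $at$ is a pyramid. By (a) and cancellation, the count is at most $n\lambda^{\ell+1}\le n^2\lambda^\ell$.

(c) For each anchor $a$ in turn, split off the union of the up-sets of the remaining minimal events with labels in $N[\{a\}]$. This writes the trace as a product of $s$ possibly empty $1$-anchored traces. Choose their lengths and apply (b).
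\end{proof}

A factor of an anchored word may itself be scattered. The next lemma chooses a word in which no short factor is scattered.

\begin{lemma}\label{lem:tree}
Let $t$ be anchored at $\{a\}$, and put $w_0=a$. There are a word $w_1\cdots w_\ell$ of $t$ and an ordered tree with preorder $0,1,\dots,\ell$ such that:
\begin{itemize}
\item[(a)] if $p$ is the parent of $i$, then $w_p$ and $w_i$ are dependent;
\item[(b)] the members of any nonempty interval $J\subseteq\{1,\dots,\ell\}$ have at most $\log|J|+2$ distinct parents outside $J$.
\end{itemize}
\end{lemma}

\begin{proof}
Start from the pyramid $at$. By Lemma~\ref{lem:pyr}, write a pyramid with root $x$ as $xT_1\cdots T_m$, where the $T_j$ are pyramids of nondecreasing lengths. Make their roots the children of $x$, in this order, and recurse into each $T_j$. The preorder is a word of $at$. Each child covers its parent, which gives (a).

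Write $\operatorname{sz}(x)$ for the size of the subtree of $x$. Subtrees are intervals, so every outside parent is an ancestor of the first member of $J$. List the outside parents as $p_1,\dots,p_s$, from deepest to shallowest, and let $x_i\in J$ be a child of $p_i$.

For $i\ge2$, let $y_i$ be the child of $p_i$ whose subtree contains $p_{i-1}$. It precedes $J$, so it is an earlier sibling of $x_i$. Therefore
\[\operatorname{sz}(x_i)\ge\operatorname{sz}(y_i)\ge\operatorname{sz}(p_{i-1}),
\qquad \operatorname{sz}(p_i)\ge2\operatorname{sz}(p_{i-1}).\]
Since $\operatorname{sz}(p_1)\ge2$, we get $\operatorname{sz}(p_i)\ge2^i$.

We may assume $s\ge3$. The subtree of $x_{s-1}$ starts in $J$. It lies inside the subtree of $y_s$, so it ends before $x_s$. It is thus contained in $J$, and $|J|\ge\operatorname{sz}(p_{s-2})\ge2^{s-2}$.
\end{proof}

By (a), a pyramid of length $\ell$ is described by its root label, one of at most $4^\ell$ ordered trees, and at most $\Delta+1$ choices for each other label. With Lemma~\ref{lem:pyr}, this gives a bound of a familiar kind:
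\begin{equation}\label{eq:degree}
\lambda\le4(\Delta+1).
\end{equation}

\section{Analysis of Previous Pruning Rules}
\label{sec:previous}

\subsection{Commutativity pruning and move pruning}

\begin{defn}
A window rule is \textbf{oriented} if it excludes one of the words $ab$ and $ba$ for every independent pair $a,b$.
\end{defn}

Commutativity pruning~\cite{HG} forbids $ab$ when $a,b$ are independent and $b<a$, so it is oriented. Move pruning~\cite{HB} forbids short sequences that are redundant with sequences earlier in a fixed order. When it uses the redundancies given by swaps, it is a safe oriented rule for every window length.

\begin{theorem}\label{thm:oriented}
Let $\Rightarrow$ be symmetric, with $B\ge64\Delta>0$. Every safe oriented $k$-window rule $P$ satisfies
\[\beta(P)\ge\frac{B}{220\,k\ln B}.\]
\end{theorem}

\begin{proof}
Draw an arc $a\to b$ if $a\ne b$ and $ab\in P$. An independent pair has exactly one arc, and an edge of $G$ has both. We use two facts.
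\begin{itemize}
\item[F1)] If $a\to b$, then $a^kb^k\in P$. For dependent actions, this is the only word of its trace. For independent actions, it is the only one that avoids $ba$.
\item[F2)] If $xc^k\in P$ and $c^ky\in P$, then $xc^ky\in P$. Indeed, no factor of length at most $k+1$ meets both $x$ and $y$.
\end{itemize}

We first find a large set of actions at small distances from each other. In each strong component of the digraph, choose a vertex $z$ that all vertices of the component reach in at most two steps. It exists by Landau's observation that a vertex of maximum in-degree in a tournament has this property~\cite{Landau}. Divide the component into layers by distance from $z$.

Each edge of $G$ lies within one component, and its ends lie in equal or consecutive layers. Number the actions component by component and layer by layer. If $Y$ is a largest layer, this shows that $B\le2|Y|-1$.

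Any $u\in Y$ reaches any $v\in Y$ in at most three steps. If $Y$ is layer $1$, go through $z$. If $Y$ is layer $i\ge2$, take $v''\to v'\to v$ with $v''$ in layer $i-2$. The arc $v''\to u$ cannot exist, so $u\to v''$.

Some $a\in Y$ has at least $(|Y|-1)/2$ out-neighbors in $Y$. One of them, $b$, receives arcs from at least $(|Y|-3)/4$ of the others. Discard those adjacent in $G$ to $a$ or $b$. At least $(B-5)/8-2\Delta\ge B/16$ remain. We thus have $a\to b$ and a set $S$ of $M=\lceil B/16\rceil$ actions $s$, each independent of $a$ and $b$, with $a\to s\to b$.

Take $S'\subseteq S$, and write its members once each between $a^k$ and $b^k$. Some word of the resulting trace lies in $P$. That word has no factor $sa$ or $bs$ with $s\in S$. It has no factor $ba$ either: this factor is excluded if $a,b$ are independent, and otherwise every $a$ precedes every $b$. So the word is $a^ku_{S'}b^k$ for some ordering $u_{S'}$ of $S'$.

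Take a path of at most three arcs from $b$ to $a$, and repeat each of its vertices $k$ times. This gives a word $v=b^k\cdots a^k$ of length at most $4k$. By F1 and F2, every word $a^ku_{S_1}v\,u_{S_2}v\cdots u_{S_j}v$ lies in $P$.

Use subsets of size $q=\lceil4k\ln B\rceil\le5k\ln B$. If $q\le M$, then
\[\beta(P)\ge\binom Mq^{1/(q+4k)}\ge\frac Mq\Big(\frac Mq\Big)^{-4k/(q+4k)}
\ge\frac Mq\,B^{-1/\ln B}=\frac M{eq}.\]
If $q>M$, the same bound follows from $\beta(P)\ge1$. Since $80e<220$, the theorem follows.
\end{proof}

\subsection{SP and other last-action rules}

For $k=1$, the assumption of orientation can be removed. The next lemma adapts the insertion proof of R\'edei's theorem on Hamiltonian paths in tournaments~\cite{Redei}. It needs neither levels nor an order on the actions.

\begin{lemma}\label{lem:insert}
Let $F$ be a set of words $ab$ with $b\Rightarrow a$ that never contains both $ab$ and $ba$. Then forbidding $F$ is safe.
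\end{lemma}

\begin{proof}
Use induction on length. Let $w$ avoid $F$, and append $b$. While this $b$ is immediately preceded by an action $a$ with $ab\in F$, swap the two. At the end, the pair to the left of $b$, if any, is allowed. The pair to its right, if any, is the reverse of a forbidden pair and so is allowed. All other adjacent pairs were adjacent in $w$.
\end{proof}

\begin{theorem}\label{thm:last}
Let $\Rightarrow$ be symmetric, with $B\ge64\Delta>0$. The minimum branching factor $\beta_1$ of a safe $1$-window rule satisfies
\[\frac B{220\ln B}\le\beta_1\le1+\frac{2B}{\ln(B/\Delta)}+\sqrt{B\Delta}.\]
For bounded $\Delta$, it is therefore $\Theta(B/\log B)$.
\end{theorem}

\begin{proof}
A safe $1$-window rule forbids only independent pairs, each in at most one order. Forbid one order of every remaining independent pair. The result is oriented, is safe by Lemma~\ref{lem:insert}, and is contained in the original rule. Theorem~\ref{thm:oriented} gives the lower bound.

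For the upper bound, use commutativity pruning with a numbering of bandwidth $B$. Action $i$ can be followed by the actions $j\ge i$ and by at most $\Delta$ others, all numbered at least $i-B$. Let $A$ be the $0$--$1$ matrix of allowed pairs. Put $\theta=\ln(B/\Delta)/(2B)$ and $v_i=e^{-\theta i}$. Then
\[\frac{(Av)_i}{v_i}\le\frac1{1-e^{-\theta}}+\Delta e^{\theta B}\le1+\frac1\theta+\sqrt{B\Delta}.\]
This bounds the spectral radius of $A$, which is the branching factor.
\end{proof}

\section{A New Pruning Rule}
\label{sec:new}

We split each trace into a scattered initial part followed by large $1$-anchored pieces. Few windows can occur among the pieces. The initial part has many more windows, so the rule must prevent a path from returning to it. We arrange that a single window distinguishes the two regimes.

Fix an integer $K\ge64$, and put
\[r=\lfloor\log K\rfloor+2,\qquad D=\lfloor K/(4r)\rfloor,\qquad X=(n+1)(K+1).\]
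Then $D\ge2$ and $3D\le K\le8rD$.

\subsection{The anchored pieces}

Lemma~\ref{lem:count} counts traces, whereas we must count words. We therefore choose words whose short factors are determined by their traces and a little boundary information.

\begin{defn}
An \textbf{annotation} of $w_1\cdots w_\ell$ with phase $p\in\{0,\dots,K-1\}$ is a sequence $A_1,\dots,A_{\ell+1}$ of sets of at most $r$ actions such that, for $1\le i\le\ell$,
\begin{itemize}
\item $w_i\in N[A_i]$; and
\item $A_{i+1}\subseteq A_i\cup\{w_i\}$, unless $K$ divides $p+i$.
\end{itemize}
Its \textbf{type} is $(p,A_1,A_{\ell+1})$. A word of length at most $K$ is a \textbf{segment} if, for some type, it is the least word of its trace that has an annotation of that type.
\end{defn}

The empty word is a segment.

\begin{lemma}\label{lem:segment}
Every segment is $2r$-anchored. There are at most $X^{6r}\lambda^\ell$ segments of length $\ell$.
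\end{lemma}

\begin{proof}
At most one index $e\le\ell$ has $K\mid p+e$. Let $A=A_1\cup A_{e+1}$ if it exists, and $A=A_1$ otherwise. Then $A_i\subseteq A\cup\{w_1,\dots,w_{i-1}\}$ for all $i$. A minimal event is independent of all earlier events, so its label is in $N[A]$.

A segment is determined by its type and its trace. There are at most $K(n+1)^{2r}$ types. By Lemma~\ref{lem:count}(c), there are at most $(n^2(K+1))^{2r}\lambda^\ell$ traces.
\end{proof}

\begin{lemma}\label{lem:phi}
Every $1$-anchored trace $t$ has a word with an annotation of phase $0$. If $\varphi(t)$ is the least such word, then all its factors of length at most $K$ are segments.
\end{lemma}

\begin{proof}
Take the word and tree of Lemma~\ref{lem:tree}. Let $J_i$ be the interval from $i$ to $\min(\ell,K\lceil i/K\rceil)$. Let $A_i$ consist of the labels of the outside parents of $J_i$, and let $A_{\ell+1}=\emptyset$.

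The lemma gives $|A_i|\le r$. The parent of $i$ lies outside $J_i$, so $w_i\in N[A_i]$. If $i<\ell$ and $K\nmid i$, then $J_{i+1}=J_i\setminus\{i\}$, so $A_{i+1}\subseteq A_i\cup\{w_i\}$. This is the required annotation.

Now fix an annotation of $\varphi(t)$ with phase $0$. It restricts to an annotation of each factor. Suppose that some factor has a smaller equivalent word with an annotation of the same type. Substituting that word and its annotation gives a smaller word of $t$ with an annotation of phase $0$, a contradiction.
\end{proof}

\begin{defn}
A trace, or any of its words, is \textbf{dense} if, for some action $a$, the up-sets of the events with labels in $N[\{a\}]$ together contain at least $D$ events.
\end{defn}

A word with a dense factor is dense. In a dense trace, the union of up-sets in the definition is a $1$-anchored right factor of length at least $D$. Removing such factors repeatedly, we can write every trace as
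\begin{equation}\label{eq:split}
t=t_0t_1\cdots t_m,
\end{equation}
where $t_0$ is not dense and $t_1,\dots,t_m$ are $1$-anchored of length at least $D$.

\begin{defn}
The \textbf{dictionary} $W$ consists of the words of length $K$ of the form $u\,\varphi(t_1)\cdots\varphi(t_j)\,v$. Here $j\ge0$, the words $u,v$ are segments, and each $t_i$ is $1$-anchored of length at least $D$.
\end{defn}

\begin{lemma}\label{lem:dict}
Every word of $W$ is dense, and $|W|\le X^{28r}\lambda^K$.
\end{lemma}

\begin{proof}
If $j\ge1$, the factor $\varphi(t_1)$ is dense. Otherwise $u$ or $v$ has length at least $K/2\ge2rD$. This segment is $2r$-anchored, so one of its anchors accounts for at least $D$ events, and it is dense.

For the count, $j\le K/D\le8r$. Pad the list of traces with empty ones to length $8r$. The lengths of all parts can be chosen in at most $(K+1)^{8r+1}$ ways. Lemmas~\ref{lem:count}(b) and~\ref{lem:segment} then give
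\[|W|\le(K+1)^{8r+1}\,n^{16r}\,X^{12r}\lambda^K\le X^{28r}\lambda^K.\qedhere\]
\end{proof}

\subsection{The initial part}

\begin{defn}
Position $i$ of a word $w$ is \textbf{fresh} if $i>D$ and $w_i$ is independent of each of the preceding $D$ actions. The word is \textbf{sorted} if
\begin{itemize}
\item[S1)] any $D$ consecutive positions beyond the first $D$ include a fresh one; and
\item[S2)] for successive fresh positions $i<j$, we have $w_i<w_j$, and $w_i\cdots w_{j-1}$ is the least word of a pyramid.
\end{itemize}
\end{defn}

\begin{lemma}\label{lem:sorted}
\begin{itemize}
\item[(a)] Every trace that is not dense has a sorted word.
\item[(b)] A word of length at least $K$ is sorted if and only if all its $K$-factors are.
\item[(c)] At most $(n+1)^K\binom{\ell+n}n\lambda^\ell$ words of length $\ell$ are sorted.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take the factorization of Lemma~\ref{lem:pyr} with increasing root labels, and concatenate the least words of the pyramids. Each pyramid has fewer than $D$ events, since otherwise it would be dense. Its root is independent of all earlier events. Every other event depends on an earlier event of the same pyramid. So the fresh positions are exactly the roots beyond position $D$, and S1 and S2 hold.

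(b) Beyond the first $D$ positions of a factor, freshness in the factor agrees with freshness in the word. Hence factors of sorted words are sorted. Conversely, a violation of S1 is visible in $2D$ consecutive positions. If S1 holds, successive fresh positions are at most $D$ apart. A violation of S2 is then visible in $2D+1\le K$ consecutive positions.

(c) A sorted word consists of a head of at most $2D$ actions, then least words of pyramids with increasing root labels, then a tail of at most $D$ actions. The head and tail can be chosen in at most $(n+1)^{3D}\le(n+1)^K$ ways. For each action, choose the length of the pyramid with that root label, or $0$ if there is none. There are at most $\binom{\ell+n}n$ choices. Now apply Lemma~\ref{lem:count}(a).
\end{proof}

\subsection{The anchored window rule}

\begin{defn}[Anchored Window Rule]
The rule $\mathrm{AW}_K$ forbids a factor $xy$ with $|x|=|y|=K$ if
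\begin{itemize}
\item[W1)] $x$ is dense and $y\notin W$; or
\item[W2)] $y$ is not dense and $x$ is not sorted.
\end{itemize}
\end{defn}

The forbidden factors can be listed from $G$ in time $n^{O(K)}$. It suffices to enumerate words of length at most $2K$ and to test for annotations by dynamic programming over the sets $A_i$.

\begin{theorem}\label{thm:main}
Let $\Rightarrow$ be any symmetric relation on $n$ actions, and let $K\ge64$. Then $\mathrm{AW}_K$ is a safe $(2K-1)$-window rule. For every $L\ge1$,
\[|\mathrm{AW}_K\cap O^L|\le L\,(n+1)^{3K}\binom{L+n}n\mu^L,
\qquad\text{where }\mu=\lambda X^{28r/K}.\]
In particular, $\beta(\mathrm{AW}_K)\le\mu$. For each fixed $\varepsilon>0$, a window of $O(\log n\log\log n)$ actions gives branching factor at most $(1+\varepsilon)\lambda$. The implied constant depends only on $\varepsilon$.
\end{theorem}

\begin{proof}
We first prove safety. Split a trace as in~\eqref{eq:split}. Let $u$ be a sorted word of $t_0$, and let $v=\varphi(t_1)\cdots\varphi(t_m)$. Every $K$-factor of $u$ is sorted and not dense. By Lemmas~\ref{lem:phi} and~\ref{lem:dict}, every $K$-factor of $v$ is in $W$ and is dense.

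Consider a factor $xy$ of $uv$ with $|x|=|y|=K$. If $x$ is dense, it does not lie within $u$. Then $y$ lies within $v$, so $y\in W$. If $y$ is not dense, it does not lie within $v$. Then $x$ lies within $u$ and is sorted. Thus $uv\in\mathrm{AW}_K$, and the rule is safe.

We now count the words $w\in\mathrm{AW}_K$ of length $L$. The bound is trivial for $L<K$, so assume $L\ge K$. Let $i$ be the first position at which a dense $K$-factor starts, and put $i=L-K+2$ if there is none. There are at most $L$ values of $i$. Let $z$ be the prefix of length $\max(i-2,0)$.

Each $K$-factor of $z$ is immediately followed in $w$ by a $K$-factor that starts before $i$, and hence is not dense. By W2 and Lemma~\ref{lem:sorted}(b), the word $z$ is sorted or shorter than $K$. For fixed $i$, it can therefore be chosen in at most $(n+1)^K\binom{L+n}n\mu^{|z|}$ ways.

By W1 and Lemma~\ref{lem:dict}, the $K$-factors starting at $i+K,i+2K,\dots$ all lie in $W$, as far as they fit in $w$. Each has at most $|W|\le\mu^K$ choices. At most $2K$ positions lie outside $z$ and these factors, and they contribute at most $n^{2K}$. Multiplying gives the bound.

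Finally, $\log(\mu/\lambda)=O(\log K\cdot\log(nK)/K)$. This is at most $\log(1+\varepsilon)$ when $K$ is a large enough multiple of $\log n\log\log n$.
\end{proof}

\subsection{AW vs.\ oriented rules}

\begin{cor}\label{cor:sep}
Let $\Rightarrow$ be symmetric, and let $G$ be a complete binary tree on $n$ actions. Then $\mathrm{AW}_K$ has branching factor at most $17$ for some $K=O(\log n\log\log n)$. Every safe oriented $k$-window rule has branching factor $\Omega(n/(k\log^2n))$.
\end{cor}

\begin{proof}
By~\eqref{eq:degree}, $\lambda\le16$, so Theorem~\ref{thm:main} applies with $\varepsilon=1/16$. In any numbering, the first and last actions are joined by a path of at most $2\log n$ edges. Hence $B\ge(n-1)/(2\log n)$, and Theorem~\ref{thm:oriented} applies for large $n$.
\end{proof}

On these tasks an oriented rule needs a window of $\Omega(n/\log^2n)$ actions to come within a constant factor of the optimum. Any safe rule that does so with a much shorter window must keep both orders of some independent pair.

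\section{One-Way Left Commutativity}
\label{sec:oneway}

We now show that Theorem~\ref{thm:main} fails without symmetry, even if the window is replaced by an arbitrary small memory.

\begin{theorem}\label{thm:oneway}
For every $m\ge3$, there is a SAS+ task with $n=13m$ actions, $\Delta=20$ and $\lambda\le12$ for which every safe rule using at most $n/1000$ bits has branching factor at least $12.1$. In particular, a safe $k$-window rule within a factor $1.008$ of the optimum has $k=\Omega(n/\log n)$.
\end{theorem}

The actions form layers indexed by $i\in\mathbb Z_m$. Layer $i$ has two \emph{main} actions of kind $U$ and two of kind $V$, forming sets $U_i$ and $V_i$. It also has a set $E_i$ of nine \emph{side} actions. Put $M_i=U_i\cup V_i$. In this section, $a\to b$ means that, for some $i$, the pair $(a,b)$ lies in one of
\[M_i\times M_i,\quad M_i\times M_{i+1},\quad U_i\times E_i,\quad E_i\times E_i,\quad E_i\times V_i.\]
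Let $b\Rightarrow a$ hold exactly when $a\to b$ does not. Lemma~\ref{lem:realize} gives a task with this relation. Its dependence graph has maximum degree $20$. A trace is irreducible exactly when every cover $x\lessdot y$ satisfies $x\to y$.

Intuitively, the main actions travel around the cycle of layers. Side actions fit only between a $U$ and the next $V$ of their layer. As a result, typical irreducible traces correlate consecutive rounds in all layers at once.

\begin{lemma}\label{lem:wave}
In an irreducible pyramid, the main events form a chain. Along it, the layer increases by $0$ or $1$ modulo $m$ at each step.
\end{lemma}

\begin{proof}
Fix a word of the pyramid, with main events $u_1,u_2,\dots$ in order. It suffices to prove the statement about layers, since successive main events are then dependent. Suppose that it first fails at $v=u_{j+1}$, in layer $h$. Then $u_j$ is in neither layer $h-1$ nor layer $h$.

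Some $u_g$ with $g\le j$ is in layer $h-1$ or $h$. To see this, follow a chain of covers from the root to $v$. It runs along arcs. If it contains a main event before $v$, the last such event is in layer $h-1$ or $h$. Otherwise the root is in $E_h$, and a chain of covers from the root to $u_1$ shows that $u_1$ is in $V_h$.

Let $u$ be the last of $u_1,\dots,u_j$ in layers $h-1,h,h+1$. It is in layer $h+1$, since otherwise it would differ from $u_j$ and its successor would also be in these layers. We have $u<v$.

Suppose that $u<y\lessdot v$ for some event $y$. Then $y$ depends on $v$. By the choice of $u$, it is not a main event, so it is in $E_h$. A chain of covers from $u$ to $y$ must then contain an event of $M_h$, again contradicting the choice of $u$. Therefore $u\lessdot v$. There is no arc from $M_{h+1}$ to $M_h$, so the pyramid is not irreducible.
\end{proof}

\begin{lemma}\label{lem:twelve}
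For this task, $\lambda\le12$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pyr}, it suffices to show that $\sum_Tx^{|T|}$, taken over irreducible pyramids, converges for $0<x<1/12$.

The events of each layer form a chain. A pyramid is determined by its sequence of main actions and by the maximal runs of side actions within these chains. Side events depend only on their own layer. Hence a nonempty run forms covers with the main events that precede and follow it in that layer. It can thus occur only between a $U$ and a $V$, or at one of the two ends. Each place for a possibly empty run contributes a factor $1/(1-9x)\le4$.

Suppose that layer $i$ has $\ell_i$ main events. If their sequence of kinds has $c_i$ changes, of which $\rho_i$ are from $U$ to $V$, then $2\rho_i\le c_i+1$. Summing over the sequences of kinds gives
\[\sum4^{\rho_i}\le\sum2^{c_i+1}\le2\cdot3^{\ell_i}.\]
The two ends of each layer contribute at most $16$.

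With $\ell$ main events in total, Lemma~\ref{lem:wave} allows at most $m2^\ell$ sequences of layers. There are $2^\ell$ choices of actions within their kinds. The whole sum is therefore at most $m\,32^m\sum_\ell(12x)^\ell$, which is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneway}]
We write $H$ for entropy and $I$ for mutual information, both in bits. Generate a random word with $J$ rounds as follows, with independent choices unless stated otherwise.
\begin{itemize}
\item Each round visits layers $0,\dots,m-1$ in order. A visit has $\ell\ge1$ main events with probability $2^{-\ell}$.
\item In each layer, the kinds of successive main events form a Markov chain that continues across rounds. It starts uniformly and changes kind with probability $2/3$. The action is uniform within its kind.
\item Immediately before each $V$ event whose previous main event in the same layer is a $U$, insert a word over the side actions of that layer. Each word of length $d\ge0$ has probability $\frac14 12^{-d}$. These probabilities sum to $1$, and the mean length is $3$.
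\end{itemize}
Let $t$ be the resulting trace. Its main events form a chain, and so do the events of each layer. Every cover joins successive events in one of these chains. By construction, such pairs are arcs, so $t$ is irreducible. The trace determines all the random choices.

The expected number of main events is $2mJ$. Given the visit lengths, each main event receives an insertion with probability at most $1/3$. Hence $\mathbb E|t|\le4mJ$.

An outcome with $\ell$ main events and $d$ side events has probability
\[4^{-\ell}\,12^{-d}\prod_i\Big(\tfrac12\,3^{-(\ell_i-1)}\,2^{c_i}\,4^{-\rho_i}\Big)\le3^m\,12^{-(\ell+d)}.\]
Here the notation is that of Lemma~\ref{lem:twelve}, and we used $c_i\le2\rho_i+1$. Consequently,
\begin{equation}\label{eq:ent}
H(t)\ge\mathbb E|t|\log12-m\log3.
\end{equation}

Let $P$ be safe and use $\sigma\le n/1000=0.013m$ bits. By Lemma~\ref{lem:opt}, we can fix a word of each possible $t$ in $P$, together with an accepting run. Cut this word just before the first main event of each round after the first. Call the pieces $w_1,\dots,w_J$, and let $q_0,\dots,q_J$ be the automaton states at their ends. Wherever the side events are placed, $w_j$ contains exactly the main events of round $j$.

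Thus $w_{j-1}$ determines the last kind in each layer in round $j-1$, and $w_j$ determines the first kind in each layer in round $j$. These $m$ pairs of kinds are mutually independent. Each pair consists of two uniform bits that differ with probability $2/3$, and so has mutual information $\delta=\frac53-\log3>0.081$. It follows that
\begin{equation}\label{eq:mi}
\sum_jH(w_j)=H(t)+\sum_{j\ge2}I(w_j;w_1,\dots,w_{j-1})\ge H(t)+(J-1)m\delta.
\end{equation}

We now recombine the pieces. Draw $q'_0$ with the law of $q_0$. For $j=1,\dots,J$, draw $(w'_j,q'_j)$ from the law of $(w_j,q_j)$ conditioned on $q_{j-1}=q'_{j-1}$. By induction, each triple $(q'_{j-1},w'_j,q'_j)$ has the same law as $(q_{j-1},w_j,q_j)$. Hence $w'=w'_1\cdots w'_J$ is always in $P$, and $\mathbb E|w'|=\mathbb E|t|$.

The sequence of all primed variables has entropy at least
\[\sum_jH(w_j\mid q_{j-1})\ge\sum_jH(w_j)-J\sigma.\]
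The word $w'$ determines its pieces, because the cuts come just before the main events at which the layer passes from $m-1$ to $0$. The states carry at most $(J+1)\sigma$ bits. Therefore
\begin{equation}\label{eq:recombine}
H(w')\ge\sum_jH(w_j)-(2J+1)\sigma.
\end{equation}

Let $\gamma>\beta(P)$. Then $Z=\sum_{w\in P}\gamma^{-|w|}$ is finite, and Gibbs' inequality gives $H(w')\le\mathbb E|t|\log\gamma+\log Z$. Together with \eqref{eq:ent}--\eqref{eq:recombine}, this yields
\[\mathbb E|t|\,\log(\gamma/12)\ge J(m\delta-2\sigma)-C\ge0.055\,mJ-C,\]
where $C$ does not depend on $J$. Since $\mathbb E|t|\le4mJ$, letting $J\to\infty$ gives $\log(\gamma/12)\ge0.055/4$. Hence $\gamma>12.1$, and $\beta(P)\ge12.1$.

The last statement follows because $1.008\cdot12<12.1$ and a $k$-window rule uses $k\log(n+1)$ bits.
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{Path pruning in planning and search}

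Taylor and Korf~\cite{TK} prune duplicate paths with an automaton built from short redundant sequences. Burch and Holte~\cite{BH} show that pruning redundant sequences carelessly can remove all optimal paths. Their move pruning method~\cite{HB} secures safety through an order on sequences. Wehrle and Helmert~\cite{WH} relate SP and commutativity pruning to sleep sets~\cite{God}. Holte, Alkhazraji and Wehrle~\cite{HAW} extend sleep sets to more general redundancies.

These works establish safety and dominance and report experiments. Our results compare whole classes of rules with the optimum. Move pruning can also exploit redundancies that do not come from swaps, such as a useless repetition of an action. Our lower bounds do not cover those savings.

\subsection{Normal forms for traces}

Anisimov and Knuth~\cite{AK} characterize the least words of traces by forbidden factors, which in general have unbounded length. The closest earlier result on bounded factors concerns exact pruning. A trace monoid has a finite complete rewriting system on its generators exactly when independence is transitively orientable~\cite{Otto,Diekert}. Theorem~\ref{thm:main} applies to every independence relation and gives up only a factor $1+\varepsilon$ in the growth rate.

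Pyramid decompositions come from Viennot's theory of heaps~\cite{Viennot}, and they are also used for random generation of traces~\cite{AJ}. Ordering subtrees so that only logarithmically many nodes stay pending is a classical device, as in register allocation~\cite{SU}. Lemma~\ref{lem:tree} adapts it to traces and to windows. The recombination in Section~\ref{sec:oneway} is the usual Markov approximation of information theory.

\subsection{POR in verification}

Peephole POR~\cite{WYKG} uses constraints on adjacent steps and is exact for two threads. Monotonic POR~\cite{KWG} is exact for any number of threads, by tracking dependency chains along the whole execution. One-way commutativity is known as semi-commutation~\cite{CL}, and it has been used to simplify safety proofs~\cite{FV}. Herbreteau, Larroze-Jardin\'e and Walukiewicz~\cite{HLW} show that constructing nearly minimal reduced state graphs is NP-hard. That measure differs from ours, and our lower bounds need no complexity assumption.

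\section{Conclusions and Future Work}
\label{sec:conclusion}

Under symmetric commutativity, a nearly logarithmic window achieves almost the branching factor of unlimited memory. Rules that fix one order for each commuting pair can need a nearly linear window. Under one-way left commutativity, coming close to the optimum can take linearly many bits.

Several questions remain open. In the symmetric case, we have no lower bound beyond $\lambda$ for unrestricted rules with $k\ge2$, so the window in Theorem~\ref{thm:main} may not be the shortest possible. We do not know whether the gap in Theorem~\ref{thm:oneway} can be made arbitrarily large. The anchored window rule has large constants and a quasi-polynomial table, and we make no claim about its practical speed. A compact version, and its combination with duplicate detection, deserve study.

\end{document}
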